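\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,microtype,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Chance constrained problems: convex lower levels\\ with optimal error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chance constraint with convex data can be expressed through a jointly convex lower-level problem whose solution is a quantile. Laguel, Malick and van Ackooij proved an error bound for this lower level when there are $n$ equiprobable scenarios. Its constant is $O(1/n)$, so it vanishes for continuous distributions. We construct other jointly convex lower levels, normalized in the same way, whose error bounds do not vanish. At distance $t$ from the solution, their optimality gap is at least of order $t^2$ for every distribution, and $t/n+t^2$ for $n$ scenarios. Under a bounded density, the order is $t^{1+1/\beta}$ when the quantiles are $C^\beta$ in the probability level, and $t/\log(1/t)$ when they are analytic in it. All four orders are optimal among jointly convex lower levels. In the analytic case, the error due to penalizing the lower level decays exponentially in the penalty parameter, and a parameter of order $\log n$ suffices to reach the sampling accuracy.
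\end{abstract}

\section{Introduction}

A chance constraint asks that a random inequality hold with a prescribed probability. The model goes back to \cite{CC}, and \cite{Prekopa} presents its theory and applications. For a level $p\in(0,1)$, we study the problem
\begin{equation}\label{eq:ccp}
\min_{x\in\X}\ f(x)\qquad\text{s.t.}\quad \Prob[g(x,\xi)\le 0]\ge p .
\end{equation}
Throughout, $\X\subset\R^d$ is compact, convex and contained in the Euclidean ball of center $x_0$ and radius $R$. The objective $f$ is convex and continuous, and $\xi$ is a random vector. The function $g$ is integrable in $\xi$, and convex and $M$-Lipschitz in $x\in\X$. Such a constant $M$ always exists when $\xi$ takes finitely many values and $g(\cdot,\xi)$ is convex on $\R^d$.

The feasible set of \eqref{eq:ccp} is in general not convex. Laguel, Malick and van Ackooij \cite{LMA} rewrote \eqref{eq:ccp} as a bilevel problem whose lower level is the jointly convex function of Rockafellar and Uryasev \cite{RU}. Their main technical result is a linear error bound for this lower level, with a constant $O(1/n)$, when $\xi$ has $n$ equiprobable values. It gives an exact difference-of-convex (DC) penalty, with a parameter at least proportional to $n$. The later exact DC formulations and penalties of \cite{WJKB,LJJ} also treat finite samples, and their convex components are sums of about $n(1-p)$ scenario values. For continuous distributions, one can approximate the constraint by DC or smooth functions \cite{HYZ,PLW,CLP}. One can also use the growth estimates for the pinball loss in \cite{SC}, which give a quadratic error bound when the density is bounded below.

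In this paper, we treat the lower level as something to be chosen, and we determine the best error bound it can have. The table gives the worst-case order of the lower-level optimality gap at a small distance $t$ from the quantile, for fixed $p$. Smoothness refers only to the dependence of the quantiles on the probability level; $g$ may be nonsmooth.

\begin{center}
\begin{tabular}{lcc}
\toprule
Distributions & Lower level of \cite{LMA} & Best lower level\\
\midrule
arbitrary & no uniform bound & $t^2$\\
$n$ equiprobable scenarios & at most $t/n$ & $t/n+t^2$\\
bounded density, $C^\beta$ quantiles ($\beta\ge1$) & $t^2$ & $t^{1+1/\beta}$\\
bounded density, analytic quantiles & $t^2$ & $t/\log(1/t)$\\
\bottomrule
\end{tabular}
\end{center}

Each entry of the last column is attained by an exact reformulation of \eqref{eq:ccp} (Theorem~\ref{thm:main}), and none can be improved (Theorem~\ref{thm:lower}). With a penalty parameter $\lambda$, the penalization error is $O(1/\lambda)$ for every distribution, $O(\lambda^{-\beta})$ in the smooth case, and $O(e^{-c\lambda})$ in the analytic case. The proofs draw on classical tools, namely quadratic envelopes, higher-order kernels and invariant measures of Hamiltonian flows, which we credit where they are used.

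Section~\ref{sec:bilevel} introduces general lower levels. Section~\ref{sec:bounds} proves the error bounds and their consequences for penalization. Section~\ref{sec:practice} applies them to sampled problems and to a Gaussian model. Section~\ref{sec:lower} constructs the worst-case instances. Three auxiliary proofs are given in the appendix.

\section{Chance constrained problems and their convex lower levels}\label{sec:bilevel}

We first recall the formulation of \cite{LMA}, and then isolate the properties of its lower level that we want to keep.

\subsection{Basics: quantiles, superquantiles, and the known error bound}

Write $z_+=\max(z,0)$. Let $F_x$ be the distribution function of $g(x,\xi)$, and for $u\in(0,1)$ set
\[
Q_u(x)=\inf\{s: F_x(s)\ge u\},\qquad H_u(x)=\int_u^1Q_v(x)\,dv .
\]
Thus $H_u/(1-u)$ is the superquantile at level $u$, and the constraint in \eqref{eq:ccp} reads $Q_p(x)\le0$. Quantiles are monotone and commute with adding constants. Hence $Q_u$ is $M$-Lipschitz and $H_u$ is $(1-u)M$-Lipschitz. By \cite{RU},
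\begin{equation}\label{eq:RU}
H_u(x)=\min_{s\in\R}\ \big\{(1-u)s+\E(g(x,\xi)-s)_+\big\},
\end{equation}
and $s=Q_u(x)$ is a minimizer. In particular, $H_u$ is convex.

The lower level of \cite{LMA} is $G_0(x,s)=s+\frac1{1-p}\E(g(x,\xi)-s)_+$. Its optimality gap is
\begin{equation}\label{eq:h0}
h_0(x,\eta)=G_0(x,\eta)-\min_sG_0(x,s)=\frac1{1-p}\int_{Q_p(x)}^{\eta}(F_x(s)-p)\,ds .
\end{equation}
For $n$ equiprobable scenarios, \cite[Th.~4]{LMA} bounds $h_0(x,\eta)$ below by $\delta$ times the distance from $\eta$ to $\argmin G_0(x,\cdot)$, with an explicit $\delta\le 1/(n(1-p))$. In this finite setting we always write
\[
m=\lfloor n(1-p)\rfloor ,
\]
so that $Q_p(x)$ is the $(m+1)$-th largest scenario value.

Formula \eqref{eq:h0} shows two limits of $G_0$. If $g$ equals $1$ on $m+1$ scenarios and $0$ on the others, then $Q_p=1$ and $h_0(x,1-t)\le t/(n(1-p))$ for $t\in[0,1]$. So no error bound for $G_0$, linear or not, is uniform in $n$. If $F_x$ is $D$-Lipschitz, then $h_0(x,Q_p(x)\pm t)\le Dt^2/(2(1-p))$, however smooth the distribution is.

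\subsection{Reformulation with a general lower level}

We call \emph{lower level} any jointly convex function $G:\X\times\R\to\R$ such that $Q_p(x)$ minimizes $G(x,\cdot)$ for every $x$, and such that
\[
V(x)=\min_sG(x,s)\quad\text{is $M$-Lipschitz on $\X$.}
\]
The function $V$ is convex, and $h=G-V$ is the \emph{gap}. The Lipschitz condition fixes the scale, since multiplying $G$ by a constant would improve any error bound. It holds for $G_0$, whose optimal value is the superquantile. It also bounds the concave part $-\lambda V$ of the DC penalty $\lambda h$.

We say that $G$ has \emph{growth} $\omega:\R_+\to\R_+$ if
\[
h(x,\eta)\ \ge\ \omega\big(|\eta-Q_p(x)|\big)\qquad\text{for all }(x,\eta)\in\X\times\R .
\]
For linear $\omega$, this is a uniform parametric error bound in the sense of \cite{YZZ}. Whenever $\omega$ is positive on $(0,\infty)$, the quantile is the only minimizer, so \eqref{eq:ccp} is equivalent to
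\begin{equation}\label{eq:bilevel}
\min_{x\in\X,\ \eta\in\R}\ f(x)\qquad\text{s.t.}\quad \eta\le0,\quad \eta\in\argmin_sG(x,s).
\end{equation}
The average of two lower levels is a lower level, and the average of their growths is a growth for it.

The next lemma builds a lower level from approximations of the quantile. It requires one convex function to control all of them, in the sense familiar from the theory of DC functions \cite{VZ}.

\begin{lemma}\label{lem:build}
Let $V$ be convex and $M$-Lipschitz on $\X$. For $i$ in a nonempty index set, let $\theta_i\in(0,1]$, $\varepsilon_i\ge0$ and $q_i^\pm:\X\to\R$ satisfy
\[
Q_p-\varepsilon_i\le q_i^-\le Q_p\le q_i^+\le Q_p+\varepsilon_i .
\]
Assume that $V+\theta_iq_i^-$ and $V-\theta_iq_i^+$ are convex. Then
\begin{equation}\label{eq:G}
G(x,\eta)=V(x)+\sup_i\ \theta_i\max\big\{0,\ q_i^-(x)-\eta,\ \eta-q_i^+(x)\big\}
\end{equation}
is a lower level with optimal value $V$ and growth $\omega(t)=\sup_i\theta_i(t-\varepsilon_i)_+$.
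\end{lemma}

\begin{proof}
The function $G$ is the supremum of the jointly convex functions $V$, $V+\theta_iq_i^--\theta_i\eta$ and $V-\theta_iq_i^++\theta_i\eta$. With $t=|\eta-Q_p(x)|$, the maximum in \eqref{eq:G} lies between $(t-\varepsilon_i)_+$ and $t$. Hence $\omega(t)\le G-V\le t$, which gives all the claims.
\end{proof}

\section{Error bounds and double penalization for general distributions}\label{sec:bounds}

We prove the error bounds in Section~\ref{sec:gap} and apply them to penalization in Section~\ref{sec:pen}. Fix $r>0$ with $I=[p-r,p+r]\subset(0,1)$. For each integer $k\ge1$, let $e_k$ be any number such that
\begin{equation}\label{eq:ek}
\min_{\deg P\le k}\ \sup_{u\in I}|Q_u(x)-P(u)|\ \le\ e_k\qquad\text{for all }x\in\X ,
\end{equation}
where $P$ ranges over polynomials. We recall the theorems of Jackson and Bernstein \cite[Ch.~7]{DL}. If the curves $u\mapsto Q_u(x)$ are bounded in the H\"older space $C^\beta(I)$, one can take $e_k=Bk^{-\beta}$ for some $B>0$. If they extend to uniformly bounded holomorphic functions on a fixed complex neighborhood of $I$, one can take $e_k=Be^{-\gamma k}$ for some $B,\gamma>0$.

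One of our bounds also uses a local upper bound on the density:
\begin{equation}\tag{D}\label{eq:D}
\text{each $F_x$ is $D$-Lipschitz on an open interval containing $[Q_{p-r}(x),Q_{p+r}(x)]$.}
\end{equation}

\subsection{Analysis of the lower-level gap}\label{sec:gap}

We need two lemmas. The first provides a kernel of order $k$ whose total variation is only linear in $k$. It adapts the de la Vall\'ee Poussin kernel and is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
For each $k\ge1$ there is an absolutely continuous $K_k:[-1,1]\to\R$ such that
\[
K_k(\pm1)=0,\qquad \int_{-1}^1|K_k|\le3,\qquad \int_{-1}^1|K_k'|\le7k ,
\]
and $\int_{-1}^1K_kP=P(0)$ for every polynomial $P$ of degree at most $k$.
\end{lemma}

The second shows that a single convex function controls the superquantiles at all levels in $I$. We write $\Delta_y\varphi(x)=\varphi(x+y)+\varphi(x-y)-2\varphi(x)$ when $x\pm y\in\X$.

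\begin{lemma}\label{lem:control}
Assume \eqref{eq:D} and set $W(x)=\E g(x,\xi)+DM^2\|x-x_0\|^2$. Then $W+H_u$ and $W-H_u$ are convex for every $u\in I$.
\end{lemma}

\begin{proof}
Only $W-H_u$ needs an argument. Fix $x$, and put $s=Q_u(x)$ and $Z=g(x,\xi)-s$. Checking signs shows that, for all real $z,z'$,
\[
z'_+\le z_++\one_{z>0}\,(z'-z)+(|z'-z|-|z|)_+ .
\]
Use this $s$ in \eqref{eq:RU} at $x$, where it is optimal, and at $x\pm y$. We obtain
\[
\Delta_yH_u(x)\le \E\big[\one_{Z>0}\,\Delta_yg(x,\xi)\big]+2\,\E\big(M\|y\|-|Z|\big)_+ .
\]
Since $\Delta_yg\ge0$, the first term is at most $\E\Delta_yg(x,\xi)$. For small $y$, condition \eqref{eq:D} gives
\[
\E(M\|y\|-|Z|)_+=\int_0^{M\|y\|}\Prob[|Z|<v]\,dv\le DM^2\|y\|^2 .
\]
Thus, at every $x$, we have $\Delta_y(W-H_u)(x)\ge0$ for all sufficiently small $y$.

A continuous function with this property is convex. Otherwise, on some segment, the function minus its chord would have a positive maximum. At the first point attaining this maximum, all small second differences along the segment would be negative.
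\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
In each of the following cases, there is a lower level with the indicated growth.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every distribution,
\[
\omega(t)=\max_{0\le\theta\le1}\theta\Big(t-\frac{\theta MR}2\Big),\qquad\text{which equals }\ \frac{t^2}{2MR}\ \text{ for }t\le MR .
\]
\item For $n$ equiprobable scenarios, $\omega(t)=t/(2m+1)$.
\item For every distribution and any fixed $k\ge1$,
\[
\omega(t)=\frac{(t-8e_k)_+}{\kappa k},\qquad \kappa=\frac{7(1-p+r)}r .
\]
\item For every distribution satisfying \eqref{eq:D},
\[
\omega(t)=\sup_{k\ge1}\frac{(t-8e_k)_+}{\kappa'k},\qquad \kappa'=\frac{7(1+2DMR)}r .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:build} in each case.

(a) Take $V(x)=\frac M{2R}\|x-x_0\|^2$, which is $M$-Lipschitz on $\X$. For $\theta\in(0,1]$, put $\varepsilon_\theta=\theta MR/2$ and consider the shifted quadratic envelopes (see \cite{LL})
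\[
q_\theta^+(x)=\min_{y\in\X}\Big\{Q_p(y)+\frac{M\|x-y\|^2}{2\theta R}\Big\}+\varepsilon_\theta,\qquad
q_\theta^-(x)=\max_{y\in\X}\Big\{Q_p(y)-\frac{M\|x-y\|^2}{2\theta R}\Big\}-\varepsilon_\theta .
\]
The choice $y=x$ gives $q_\theta^+\le Q_p+\varepsilon_\theta$. Since $Q_p$ is $M$-Lipschitz and $M\rho-M\rho^2/(2\theta R)\le\varepsilon_\theta$ for all $\rho$, we also have $q_\theta^+\ge Q_p$. The bounds for $q_\theta^-$ are symmetric. In $V-\theta q_\theta^+$ and $V+\theta q_\theta^-$ the quadratic terms in $x$ cancel, so both are maxima of affine functions.

(b) Let $\Sigma_j(x)$ be the sum of the $j$ largest scenario values, with $\Sigma_0=0$. It is convex and $jM$-Lipschitz, and $Q_p=\Sigma_{m+1}-\Sigma_m$. Take $\theta=1/(2m+1)$, $V=\theta(\Sigma_{m+1}+\Sigma_m)$, $q^\pm=Q_p$ and $\varepsilon=0$. Then $V+\theta Q_p=2\theta\Sigma_{m+1}$ and $V-\theta Q_p=2\theta\Sigma_m$ are convex.

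(c) Define
\begin{equation}\label{eq:qk}
q_k(x)=\int_{-1}^1K_k(\tau)\,Q_{p+r\tau}(x)\,d\tau=\frac1r\int_{-1}^1K_k'(\tau)\,H_{p+r\tau}(x)\,d\tau ,
\end{equation}
where the second equality is an integration by parts. If $P$ attains the minimum in \eqref{eq:ek}, Lemma~\ref{lem:kernel} gives $|q_k(x)-P(p)|\le3e_k$. Hence $|q_k-Q_p|\le4e_k$, and we can take $q_k^\pm=q_k\pm4e_k$ and $\varepsilon_k=8e_k$. Put $\theta=1/(\kappa k)$ and
\[
V=\frac\theta r\int_{-1}^1|K_k'(\tau)|\,H_{p+r\tau}\,d\tau .
\]
This function is convex, with Lipschitz constant at most $\frac\theta r\cdot7k(1-p+r)M=M$. By \eqref{eq:qk}, each of $V\pm\theta q_k$ is an integral of convex functions against the nonnegative weight $\frac\theta r(|K_k'|\pm K_k')$, so it is convex.

(d) We keep $q_k^\pm$ and $\varepsilon_k$, but now use all degrees $k$ together. By Lemma~\ref{lem:control}, the two functions
\[
\frac{7k}rW\pm q_k=\frac1r\int_{-1}^1\big(|K_k'(\tau)|\,W\pm K_k'(\tau)H_{p+r\tau}\big)d\tau+\frac1r\Big(7k-\int_{-1}^1|K_k'|\Big)W
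\]
are convex. Multiply them by $\theta_k=1/(\kappa'k)$. This shows that $V\pm\theta_kq_k$ is convex for $V=W/(1+2DMR)$. This $V$ is convex, $M$-Lipschitz and independent of $k$.
\end{proof}

Part (b) is not new, and we include it in order to combine it with the others. It uses the rank decomposition of \cite{WJKB}, and its constant is that of \cite[Th.~4]{LMA} at the level $1-(m+\frac12)/n$, which has the same quantile. Averages such as \eqref{eq:qk} are classical quantile estimators \cite{Falk}, and \cite{WJKB} gives a DC form for those with nonnegative weights. Here the weights are signed. In (d), combining all orders restores exactness as soon as $\inf_ke_k=0$.

\begin{corollary}\label{cor:rates}
Problem \eqref{eq:ccp} has an exact reformulation \eqref{eq:bilevel} whose growth satisfies:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\omega(t)\ge \dfrac t{2(2m+1)}+\dfrac{t^2}{4MR}$ on $[0,MR]$, for $n$ equiprobable scenarios;
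\item $\omega(t)\ge c\,t^{1+1/\beta}$ on $(0,1]$, if \eqref{eq:D} holds and $e_k=Bk^{-\beta}$;
\item $\omega(t)\ge c\,t/\log(2/t)$ on $(0,1]$, if \eqref{eq:D} holds and $e_k=Be^{-\gamma k}$.
\end{enumerate}
The constant $c>0$ depends only on $\kappa'$, $B$, and $\beta$ or $\gamma$.
\end{corollary}

\begin{proof}
For (i), average the lower levels (a) and (b). For (ii) and (iii), use (d) and the least $k$ with $16e_k\le t$, so that $\omega(t)\ge t/(2\kappa'k)$. This $k$ is $O(t^{-1/\beta})$ in case (ii) and $O(\log(2/t))$ in case (iii).
\end{proof}

Evaluating the envelopes in (a) requires nonconvex optimization. If $g(\cdot,\xi)$ is $M$-Lipschitz on all of $\R^d$, Gaussian smoothing \cite{NS} avoids this. Let $q_\theta(x)=\E\,Q_p(x+\theta RY)$, with $Y$ standard normal in $\R^d$. Then $|q_\theta-Q_p|\le\theta MR\sqrt d$ and $\|\nabla^2q_\theta\|\le M/(\theta R)$. Taking $q_\theta^\pm=q_\theta\pm\theta MR\sqrt d$ and the same $V$ gives (a) with $MR$ replaced by $4\sqrt d\,MR$.

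\subsection{Penalization of the lower-level constraint}\label{sec:pen}

As in \cite{LMA}, we penalize both constraints of \eqref{eq:bilevel}, with parameters $\lambda,\mu>0$:
\[
(P_{\lambda,\mu})\qquad \min_{(x,\eta)\in\X\times\R}\ f(x)+\mu\eta_++\lambda\big(G(x,\eta)-V(x)\big).
\]
This is a DC problem. If the lower-level constraint is enforced rather than penalized, the problem becomes the minimization of $f_\mu=f+\mu(Q_p)_+$ over $\X$. The standard exact penalty argument \cite[Prop.~2.4.3]{Clarke} compares the two.

\begin{proposition}\label{prop:pen}
Let $G$ have growth $\omega$, and put $\Gamma=\sup_{t\ge0}\{\mu t-\lambda\omega(t)\}$. Let $v$ be the optimal value of $(P_{\lambda,\mu})$ and $(\bar x,\bar\eta)$ a solution. Then
\[
f_\mu(\bar x)-\Gamma\ \le\ v\ \le\ \min_\X f_\mu .
\]
If \eqref{eq:ccp} has a finite optimal value $f^\star$ and $f_{\mu/2}\ge f^\star$ on $\X$, then
\[
f^\star-\Gamma\le f(\bar x)\le f^\star\qquad\text{and}\qquad Q_p(\bar x)\le2\Gamma/\mu .
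\]
\end{proposition}

\begin{proof}
With $t=|\eta-Q_p(x)|$, the penalized objective is at least $f_\mu(x)-\mu t+\lambda\omega(t)$, and it equals $f_\mu(x)$ when $t=0$. This proves the first claim. For the second, note that $f(\bar x)\le v\le\min f_\mu\le f^\star$. Moreover,
\[
\tfrac\mu2Q_p(\bar x)_+=f_\mu(\bar x)-f_{\mu/2}(\bar x)\le\Gamma,
\qquad f(\bar x)=f_{\mu/2}(\bar x)-\tfrac\mu2Q_p(\bar x)_+\ge f^\star-\Gamma .\qedhere
\]
\end{proof}

The number $\Gamma$ thus bounds the error caused by penalizing the lower level. Theorem~\ref{thm:main} gives
\[
\Gamma\le\frac{\mu^2MR}{2\lambda}\quad\text{in case (a), if }\lambda\ge\mu;\qquad\quad
\Gamma\le8\mu e_k\quad\text{in case (d), if }\lambda\ge\kappa'k\mu .
\]
The first bound holds uniformly over all distributions. For fixed $\mu$, the second is $O(\lambda^{-\beta})$ for $C^\beta$ quantiles and exponentially small in $\lambda$ for analytic ones. For comparison, the quadratic growth of $G_0$ under a bounded density leaves $\Gamma$ at least of order $1/\lambda$.

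\section{The error bounds in practice}\label{sec:practice}

We now show that the benefit of smoothness persists when the distribution is only sampled. We then verify our assumptions on a standard model.

\subsection{Sampled problems with a logarithmic penalty parameter}

An empirical distribution has no density, but parts (b) and (c) of Theorem~\ref{thm:main} still apply to it. In the next statement, $Q_u$, $e_k$ and $f_\mu$ refer to the true distribution.

\begin{proposition}\label{prop:sample}
Assume that $e_k=Be^{-\gamma k}$, and that each curve $u\mapsto Q_u(x)$ is $L$-Lipschitz on $[p-2r,p+2r]\subset(0,1)$. For $n\ge2$ and $\alpha\in(0,1)$, set
\[
\rho_n=\sqrt{\frac{d\log(3n)+\log(2/\alpha)}{2n}},\qquad
\varepsilon_n=L\rho_n+\frac{2MR+B}n,\qquad k=\Big\lceil\frac{\log n}\gamma\Big\rceil ,
\]
and suppose that $\rho_n\le r$. With probability at least $1-\alpha$ over $n$ independent samples, the sampled problem has an exact bilevel reformulation with growth
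\[
\omega(t)=\frac t{2(2m+1)}+\frac{(t-8\varepsilon_n)_+}{2\kappa k}.
\]
On the same event, if $\lambda\ge2\kappa k\mu$, every solution $(\bar x,\bar\eta)$ of the sampled problem $(P_{\lambda,\mu})$ satisfies
\[
f_\mu(\bar x)\le\min_\X f_\mu+10\mu\varepsilon_n .
\]
\end{proposition}

\begin{proof}
Hats denote empirical quantities. The set $\X$ has an $(R/n)$-net of at most $(3n)^d$ points. At each of them, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} gives $\Prob[\sup_s|\hat F_x(s)-F_x(s)|>\rho_n]\le2e^{-2n\rho_n^2}$. So, with probability at least $1-\alpha$, we have $Q_{u-\rho_n}(x)\le\hat Q_u(x)\le Q_{u+\rho_n}(x)$ for all $u\in I$ and all $x$ in the net. Both $Q_u$ and $\hat Q_u$ are $M$-Lipschitz, hence
\[
|\hat Q_u(x)-Q_u(x)|\le L\rho_n+2MR/n\qquad\text{for all }u\in I,\ x\in\X .
\]
Since $e_k\le B/n$, the empirical quantiles satisfy \eqref{eq:ek} with the bound $\varepsilon_n$. Averaging the empirical lower levels (b) and (c) gives the stated growth. For $\lambda\ge2\kappa k\mu$ we get $\Gamma\le8\mu\varepsilon_n$. Proposition~\ref{prop:pen} and $|\hat f_\mu-f_\mu|\le\mu\varepsilon_n$ give the last claim.
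\end{proof}

For $t\ge16\varepsilon_n$, the error bound is therefore linear with a constant of order $1/\log n$, in place of $1/n$. Each of the two averaged lower levels is a maximum of three functions. Each of these is a fixed weighted sum of the sorted scenario values, plus an affine function of $\eta$. A single sort thus gives values and subgradients of $G$ and $V$, which is what the DC bundle method used in \cite{LMA} requires. Our guarantees concern global solutions; we make no claim about the critical points that such a method returns.

\subsection{A family of problems with a Gaussian right-hand side}

Consider the joint chance constraint defined by
\begin{equation}\label{eq:gauss}
g(x,\xi)=\max_{1\le j\le J}\{g_j(x,\zeta)+Y_j\},\qquad\xi=(\zeta,Y).
\end{equation}
Here $Y$ is a nondegenerate Gaussian vector independent of $\zeta$. The functions $g_j$ are bounded, and they are convex and $M$-Lipschitz in $x$. The following result is proved in Appendix~\ref{app:gauss}.

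\begin{proposition}\label{prop:gauss}
Let $[p-2r,p+2r]\subset(0,1)$. The model \eqref{eq:gauss} satisfies \eqref{eq:D} and the two assumptions on the quantiles in Proposition~\ref{prop:sample}. It also has a lower level with linear growth $\omega(t)=\delta t$, where $\delta>0$. None of the constants depends on the distribution of $\zeta$.
\end{proposition}

For this continuous model, $\Gamma=0$ as soon as $\lambda\ge\mu/\delta$, so the penalization of the lower level is exact. The same $\delta$ works if $\zeta$ is sampled and $Y$ is integrated exactly. If only samples of $\xi$ are available, Proposition~\ref{prop:sample} applies. The next section shows that linear growth depends on such additional structure and does not follow from analyticity.

\section{Worst-case instances}\label{sec:lower}

All instances in this section have $\X=[0,1]$ and $M=1$. The bounds apply to every lower level in the sense of Section~\ref{sec:bilevel}, even one designed for the instance. They do not cover formulations with additional upper-level variables.

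\subsection{Convex scenarios with oscillating quantiles}

We first observe that a DC function with a small concave part cannot have many large oscillations.

\begin{lemma}\label{lem:count}
Let $V$ be convex and $1$-Lipschitz on $[0,1]$, and let $\Phi+V$ be convex. Let $\ell\ge1$ be an integer and $0<b\le1/\ell$. If $\Phi(jb)\le0$ for $j=0,\dots,\ell$, then $\Phi(y)\le b/(2\ell)$ at one of the midpoints $y=(j-\frac12)b$, $1\le j\le\ell$.
\end{lemma}

\begin{proof}
Let $s_j^-$ and $s_j^+$ be the slopes of the chords of $V$ over the left and right halves of $[(j-1)b,jb]$. Convexity of $\Phi+V$ gives $\Phi((j-\frac12)b)\le\frac b4(s_j^+-s_j^-)$. Since $-1\le s_1^-\le s_1^+\le\dots\le s_\ell^+\le1$, these $\ell$ bounds add up to at most $b/2$.
\end{proof}

We now need quantiles that oscillate rapidly in $x$ and are polynomial in $u$, although every scenario is convex. We view $x$ as time and the scenarios as particles pushed upward by a force concentrated near $p$. The particles are in equilibrium, so their distribution does not reveal the force. Their acceleration then compensates for an oscillating perturbation. The equilibrium density is a function of the energy, a classical device in kinetic theory \cite{BGK}.

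\begin{lemma}\label{lem:flow}
Put $\sigma=(1-p-r)/4$. There are $c\in(0,1)$, depending only on $\sigma$, and polynomials $\phi_k$ of degree at most $k$, with $\phi_k(p)=1$ and $0\le\phi_k\le1$ on $[0,2]$, having the following property. Take finitely many integers $\ell_j\ge k_j\ge1$ and reals $t_j>0$ with $\sum_jt_j\ell_j^2/k_j\le c$, and set
\begin{equation}\label{eq:T}
T(x,z)=z-p+\sum_jt_j\sin^2(\pi\ell_jx)\,\phi_{k_j}(z).
\end{equation}
Then $\partial_zT\ge\frac12$ on $[0,1]\times[0,2]$, and there is an instance with $|g|\le3$ such that
\[
Q_u(x)=T(x,u)\qquad\text{for all }x\in[0,1]\text{ and }0<u<1-\sigma .
\]
In particular, this instance satisfies \eqref{eq:D} with $D=2$.
\end{lemma}

\begin{proof}
\emph{The polynomials.} With $N=\lfloor k/2\rfloor+1$, define
\[
\phi_k(p+4\sin\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^2 .
\]
The right-hand side is a rescaled Fej\'er kernel. It is a polynomial in $\sin\vartheta$ of degree $2N-2\le k$. It takes values in $[0,1]$, equals $1$ at $\vartheta=0$, and has integral $2\pi/N\le4\pi/k$ over $[-\pi,\pi]$.

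Bernstein's inequality \cite[Ch.~4]{DL} states that $\|S'\|\le k\|S\|$, in $L^1$ and in $L^\infty$, for trigonometric polynomials $S$ of degree at most $k$. For $z\in[0,2]$ we have $|\sin\vartheta|\le\frac12$. The chain rule therefore gives an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:phi}
\max_{[0,2]}|\phi_k'|\le C_1k,\qquad \int_0^2|\phi_k^{(i)}|\le C_1k^{i-1}\quad(i=0,1,2).
\end{equation}
Take $c=\sigma^2/(4+240C_1)$. Since $k_j\le\ell_j\le\ell_j^2/k_j$, we have on $[0,1]\times[0,2]$
\begin{equation}\label{eq:T1}
|\partial_zT-1|\le C_1c\le\tfrac12,\qquad|\partial_xT|\le\pi c\le\tfrac12 .
\end{equation}

\emph{The force.} On $[0,2]$, set
\[
a(z)=c+40\sum_jt_j\big(\ell_j^2\phi_{k_j}(z)+\ell_j|\phi_{k_j}'(z)|+|\phi_{k_j}''(z)|\big),
\]
and extend it by constants to a positive, bounded, Lipschitz function on $\R$. As $2\pi^2<20$,
\begin{equation}\label{eq:T2}
|\partial_{xx}T+2v\,\partial_{xz}T+v^2\partial_{zz}T|\le\tfrac12a(z)\qquad\text{for }z\in[0,2],\ |v|\le1 .
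\end{equation}
Let $A(z)=\int_0^za$. By \eqref{eq:phi}, $A(2)\le(2+120C_1)c=\sigma^2/2$.

\emph{The distribution.} Let $Z(x)$ solve $Z''=a(Z)$ with $(Z(0),Z'(0))=(z,v)$. The vector field $(v,a(z))$ is Lipschitz and divergence-free. Its flow preserves Lebesgue measure and the quantity $2A(z)-v^2$. It therefore preserves the measure
\[
\Pi(dz,dv)=\frac1\pi\big(2A(z)-v^2\big)^{-1/2}\,dz\,dv\qquad\text{on }\ \Omega=\{(z,v):v^2<2A(z)\}.
\]
Integrating in $v$ shows that the $z$-marginal of $\Pi$ is Lebesgue measure on $(0,\infty)$. The restriction of $\Pi$ to $\{z<1\}$ is thus a probability measure, which we take as the distribution of $\xi=(z,v)$.

A trajectory in $\Omega$ stays positive, and $|Z'|\le\sqrt{2A(2)}\le\sigma$ as long as $Z\le2$. So, if it is below $1$ at some time in $[0,1]$, then during $[0,1]$ it stays in $(0,2)$ and moves by at most $\sigma$. In particular, $Z(x)<1-\sigma$ forces $z<1$. For every Borel set $E\subset(0,1-\sigma)$, invariance now gives
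\[
\Prob[Z(x)\in E]=\Pi\big(Z(x)\in E,\ z<1\big)=\Pi\big(Z(x)\in E\big)=|E| .
\]
Hence the $u$-quantile of $Z(x)$ equals $u$ for $0<u<1-\sigma$.

\emph{The constraint.} Set $g(x,\xi)=T(x,Z(x))$, so that $|g|\le3$. By \eqref{eq:T1} and \eqref{eq:T2},
\[
|\partial_xg|\le\tfrac12+\tfrac32\sigma\le1,\qquad \partial_{xx}g\ge(\partial_zT)\,a(Z)-\tfrac12a(Z)\ge0 .
\]
So $g(\cdot,\xi)$ is convex and $1$-Lipschitz. Since $T(x,\cdot)$ is continuous and increasing on $[0,2]$, we get $Q_u(x)=T(x,u)$ for $0<u<1-\sigma$. Finally, on the image of $(0,1-\sigma)$ the function $F_x$ is the inverse of $T(x,\cdot)$, so it is $2$-Lipschitz there.
\end{proof}

\subsection{Optimality of the error bounds}

Combining the two lemmas gives the limits announced in the introduction.

\begin{theorem}\label{thm:lower}
Let $c$ be the constant of Lemma~\ref{lem:flow}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $n$ be such that $m\ge1$, and let $0<t\le\frac12$. There is an instance with $n$ equiprobable scenarios on which every lower level has a point $y$ with
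\[
Q_p(y)=t\qquad\text{and}\qquad h(y,0)\le\max\{t/m,\ 4t^2\}.
\]
\item Let $k\ge1$ and $0<t\le c/k$. There is an instance satisfying \eqref{eq:D} with $D=2$, and \eqref{eq:ek} with $e_j=t$ for $j<k$ and $e_j=0$ for $j\ge k$, on which every lower level has a point $y$ with
\[
Q_p(y)=t\qquad\text{and}\qquad h(y,0)\le\frac{2t}{ck}.
\]
\item There is an instance satisfying \eqref{eq:D} with $D=2$, and \eqref{eq:ek} with $e_k=2^{-k}$, on which no lower level satisfies $h(x,\eta)\ge\delta(Q_p(x)-\eta)_+$ on $\X\times\R$ with $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any lower level, $\Phi=h(\cdot,0)$ vanishes wherever $Q_p=0$, and $\Phi+V=G(\cdot,0)$ is convex. We can therefore use Lemma~\ref{lem:count}.

(i) Let $\ell=\min\{m,\lfloor1/(2t)\rfloor\}$. Assign the functions $|x-2jt|$, $j=0,\dots,\ell$, to $m+1$ scenarios, using each at least once. Assign the constant $-1$ to the remaining scenarios. Then $Q_p(x)=\min_j|x-2jt|$. Lemma~\ref{lem:count} with $b=2t$ gives a point $y$ with $Q_p(y)=t$ and $h(y,0)\le t/\ell$. It remains to note that $\lfloor1/(2t)\rfloor\ge1/(4t)$.

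(ii) Let $\ell=\lfloor\sqrt{ck/t}\rfloor$. Then $\ell\ge k$ and $ck/(4t)\le\ell^2\le ck/t$. Apply Lemma~\ref{lem:flow} to the single triple $(k,\ell,t)$. On $I$, each quantile curve is a polynomial of degree at most $k$ within $t$ of $u-p$, which gives the stated $e_j$. Also $Q_p(x)=t\sin^2(\pi\ell x)$. Lemma~\ref{lem:count} with $b=1/\ell$ gives a point $y$ with $Q_p(y)=t$ and $h(y,0)\le1/(2\ell^2)\le2t/(ck)$.

(iii) This instance superposes infinitely many frequencies; see Appendix~\ref{app:limit}.
\end{proof}

Part (i) matches Corollary~\ref{cor:rates}(i) up to an absolute factor. With $m\ge1/t$, it also matches Theorem~\ref{thm:main}(a).

Part (ii) matches the other two rates. For the class $e_j=Bj^{-\beta}$ with $\beta\ge1$, take $k=\lfloor(\min\{B,c\}/t)^{1/\beta}\rfloor$. For the class $e_j=Be^{-\gamma j}$, take $k=\lfloor\gamma^{-1}\log(B/t)\rfloor$. When $t$ is small, we have $t\le c/k$ and the instance belongs to the class. A growth valid on the whole class is therefore $O(t^{1+1/\beta})$ in the first case and $O(t/\log(1/t))$ in the second. These instances also lie in the classical smoothness classes. Indeed, $|\phi_k|\le1$ on $[0,2]$, so Bernstein's inequalities bound $\phi_k$ by $O(k^\beta)$ in $C^\beta(I)$, and by $e^{\gamma k}$ on a fixed ellipse around $[0,2]$.

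The penalization rates of Section~\ref{sec:pen} are sharp as well. With $y$ as in (i) or (ii), take $f(x)=\mu|x-y|$. Since $Q_p$ is $1$-Lipschitz, $\min f_\mu=\mu t$, whereas $(P_{\lambda,\mu})$ has value at most $\lambda h(y,0)$. In (i), with $\lambda\ge\mu$, $t=\mu/(8\lambda)$ and $m\ge1/t$, the two values differ by at least $\mu^2/(16\lambda)$. In (ii), they differ by at least $\mu t/2$ whenever $\lambda\le ck\mu/4$.

\appendix

\section{Proofs of auxiliary results}

\subsection{The kernel of Lemma~\ref{lem:kernel}}\label{app:kernel}

The Fej\'er kernel $\mathcal F_N(\vartheta)=\sum_{|j|<N}(1-|j|/N)e^{ij\vartheta}$ is even and nonnegative, with mean $1$. Put $N=k+1$ and $\mathcal V=2\mathcal F_{2N}-\mathcal F_N$. The Fourier coefficients of $\mathcal V$ equal $1$ for $|j|\le N$. The triangle inequality and Bernstein's inequality in $L^1$ give
\[
\frac1{2\pi}\int_{-\pi}^\pi|\mathcal V|\le3,\qquad
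\frac1{2\pi}\int_{-\pi}^\pi|\mathcal V'|\le2(2N-1)+(N-1)=5k+2\le7k .
\]
Define
\[
K_k(\sin\vartheta)=\frac{\mathcal V(\vartheta)-\mathcal V(\pi-\vartheta)}{2\pi},\qquad|\vartheta|\le\frac\pi2 .
\]
This function is absolutely continuous and vanishes at $\pm1$. The angles $\vartheta$ and $\pi-\vartheta$ together cover one period, so $\int|K_k|\le3$ and $\int|K_k'|\le7k$.

If $\deg P\le k$, then $S(\vartheta)=P(\sin\vartheta)\cos\vartheta$ is a trigonometric polynomial of degree at most $N$, and $S(\pi-\vartheta)=-S(\vartheta)$. Hence
\[
P(0)=S(0)=\frac1{2\pi}\int_{-\pi/2}^{3\pi/2}S\,\mathcal V
=\int_{-\pi/2}^{\pi/2}S(\vartheta)K_k(\sin\vartheta)\,d\vartheta=\int_{-1}^1PK_k ,
\]
which completes the proof.\qed

\subsection{The Gaussian model of Proposition~\ref{prop:gauss}}\label{app:gauss}

Let $\Psi$ and $\psi$ be the distribution function and the density of $Y$. Put $\mathbf g=(g_1,\dots,g_J)$ and $\one=(1,\dots,1)$. Then
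\begin{equation}\label{eq:Fx}
F_x(s)=\E\,\Psi\big(s\one-\mathbf g(x,\zeta)\big)=\E\int_{w\le-\mathbf g(x,\zeta)}\psi(w+s\one)\,dw .
\end{equation}
All constants below are independent of $x$ and of the distribution of $\zeta$.

The function $\Psi$ is smooth, with $0<\partial_j\Psi\le L_1$ for some $L_1$. So \eqref{eq:D} holds with $D=JL_1$. Since $\mathbf g$ is bounded, the quantiles at levels in $[p-2r,p+2r]$ lie in a fixed compact interval. On that interval, $F_x'=\E\sum_j\partial_j\Psi\ge D_0$ for some $D_0>0$. The quantile curves are therefore Lipschitz with $L=1/D_0$.

For complex $s$, we have $|\psi(w+s\one)|=\psi(w+(\operatorname{Re}s)\one)\,e^{b(\operatorname{Im}s)^2}$, where $b>0$ depends only on the covariance of $Y$. By \eqref{eq:Fx}, $F_x$ is entire and $|F_x(s)|\le e^{b(\operatorname{Im}s)^2}$. Cauchy's estimates then give $\rho>0$ such that $|F_x'(s)-F_x'(s_0)|\le D_0/2$ whenever $s_0$ is real and $|s-s_0|\le\rho$.

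Take $s_0=Q_u(x)$ with $u\in I$. On the disc of center $s_0$ and radius $\rho$, we have $|F_x(s)-F_x(s')|\ge D_0|s-s'|/2$. So $F_x$ is injective there, and its image contains the open disc of center $u$ and radius $D_0\rho/2$. The local inverses coincide with the quantile curve on the real axis. They thus define a uniformly bounded holomorphic extension to a fixed neighborhood of $I$, and we can take $e_k=Be^{-\gamma k}$.

For the linear growth, put $w(x)=Q_p(x)\one-\mathbf g(x,\zeta)$. This map takes values in a fixed compact cube, is $2M$-Lipschitz into $(\R^J,\|\cdot\|_\infty)$, and satisfies $\E\Psi(w(x))=p$ for all $x$. Choose $L_2$ with $|\langle\nabla^2\Psi\,v,v\rangle|\le L_2\|v\|_\infty^2$ on the cube. Taylor's formula at $w(x)$ gives
\[
\big|\E\langle\nabla\Psi(w(x)),\Delta_yw(x)\rangle\big|\le4L_2M^2\|y\|^2 .
\]
The expectation equals $F_x'(Q_p(x))\,\Delta_yQ_p(x)-\sum_j\E[\partial_j\Psi(w(x))\,\Delta_yg_j(x,\zeta)]$, and $\Delta_yg_j\ge0$. Hence
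\[
D_0|\Delta_yQ_p(x)|\le\Delta_yU(x),\qquad U(x)=L_1\sum_j\E g_j(x,\zeta)+2L_2M^2\|x-x_0\|^2 .
\]
So $U\pm D_0Q_p$ is convex. Let $\Lambda=JL_1+4L_2MR\ge D_0$. Lemma~\ref{lem:build}, applied with $V=U/\Lambda$, $q^\pm=Q_p$ and $\theta=D_0/\Lambda$, gives the growth $\delta t$ with $\delta=D_0/\Lambda$.\qed

\subsection{An analytic instance without a linear error bound}\label{app:limit}

We prove Theorem~\ref{thm:lower}(iii). For $j\ge1$, take
\[
k_j=4^j,\qquad\ell_j=2^{k_j},\qquad t_j=c\,2^j\ell_j^{-2},
\]
so that $\sum_jt_j\ell_j^2/k_j=c$. Let $T$ be the full series \eqref{eq:T}. It converges uniformly on $[0,1]\times[0,2]$, and $T(x,\cdot)$ has slopes at least $\frac12$.

For each partial sum, Lemma~\ref{lem:flow} gives a probability measure on the set of convex $1$-Lipschitz functions on $[0,1]$ bounded by $3$. This set is compact in $C[0,1]$, so a subsequence of these measures converges weakly. Like any Borel probability measure on a compact metric space, the limit is the image of the uniform distribution on $[0,1]$ under a measurable map. It thus defines an instance $g(\cdot,\xi)$ with $\xi$ real.

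Fix $x$. On the open interval $T(x,(0,1-\sigma))$, the distribution functions of the truncated instances converge to the inverse of $T(x,\cdot)$, which is continuous. By weak convergence, this inverse is $F_x$ on that interval. Hence $Q_u(x)=T(x,u)$ for $0<u<1-\sigma$, and \eqref{eq:D} holds with $D=2$. Since $t_j\le2^{-k_j}$, dropping the terms with $k_j>k$ shows that \eqref{eq:ek} holds with $e_k=2^{-k}$.

Suppose that a lower level satisfies $h(x,\eta)\ge\delta(Q_p(x)-\eta)_+$ with $\delta>0$. Then
\[
V(x)+\delta Q_p(x)=\min_\eta\{G(x,\eta)+\delta\eta\}
\]
is convex in $x$. So $Q_p$ is a difference of convex Lipschitz functions, and its derivative agrees almost everywhere with a function of bounded variation. Two integrations by parts give $\int_0^1Q_p(x)\cos(2\pi\ell x)\,dx=O(\ell^{-2})$ for integers $\ell\to\infty$. But $Q_p(x)=\sum_jt_j\sin^2(\pi\ell_jx)$, so for $\ell=\ell_j$ this integral equals $-t_j/4=-c\,2^{j-2}\ell_j^{-2}$. This is a contradiction.\qed

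\begin{thebibliography}{99}\small

\bibitem{BGK} I.~B. Bernstein, J.~M. Greene, and M.~D. Kruskal. Exact nonlinear plasma oscillations. \emph{Physical Review}, 108:546--550, 1957.

\bibitem{CC} A.~Charnes and W.~W. Cooper. Chance-constrained programming. \emph{Management Science}, 6:73--79, 1959.

\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

\bibitem{CLP} Y.~Cui, J.~Liu, and J.-S. Pang. Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175, 2022.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{Falk} M.~Falk. Relative deficiency of kernel type estimators of quantiles. \emph{Annals of Statistics}, 12:261--268, 1984.

\bibitem{HYZ} L.~J. Hong, Y.~Yang, and L.~Zhang. Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach. \emph{Operations Research}, 59:617--630, 2011.

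\bibitem{LMA} Y.~Laguel, J.~Malick, and W.~van Ackooij. Chance constrained problems: a bilevel convex optimization perspective. arXiv:2103.10832, 2021.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55:257--266, 1986.

\bibitem{LJJ} Z.~Li, N.~Jiang, and R.~Jiang. Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129, 2026.

\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem{NS} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17:527--566, 2017.

\bibitem{PLW} A.~Pe\~na-Ordieres, J.~R. Luedtke, and A.~W\"achter. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. arXiv:1905.07377, 2019.

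\bibitem{Prekopa} A.~Pr\'ekopa. \emph{Stochastic Programming}. Kluwer, 1995.

\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 26:1443--1471, 2002.

\bibitem{SC} I.~Steinwart and A.~Christmann. Estimating conditional quantiles with the help of the pinball loss. \emph{Bernoulli}, 17:211--225, 2011.

\bibitem{VZ} L.~Vesel\'y and L.~Zaj\'{\i}\v{c}ek. Delta-convex mappings between Banach spaces and applications. \emph{Dissertationes Mathematicae}, 289, 1989.

\bibitem{WJKB} P.~Wang, R.~Jiang, Q.~Kong, and L.~Balzano. A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423, 2023.

\bibitem{YZZ} J.~J. Ye, D.~Zhu, and Q.~J. Zhu. Exact penalization and necessary optimality conditions for generalized bilevel programming problems. \emph{SIAM Journal on Optimization}, 7:481--507, 1997.

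\end{thebibliography}
\end{document}
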